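\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\let\P\relax\newcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Iterative diffusion optimisation beyond the product case:\\ sharp exponents for problems with bounded optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

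\begin{document}
\maketitle

\begin{abstract}
The log-variance loss for Hamilton-Jacobi-Bellman equations is robust on products of identical systems. We determine what survives without product structure, for problems on the unit time interval whose optimal control is bounded by $a$. Suppose that a candidate control $u$, bounded by $r\ge a$, is assessed on trajectories driven by a radial function $\Lambda(u)$. As $a\to\infty$ with $\log r=o(a^2)$, the worst-case number of trajectories needed to detect a fixed total variation error is $\exp((1+o(1))\rho^2/2)$, where $\rho=a/2+\max_{|z|\le r}|\Lambda(z)-z/2|$. For $r=a$, the customary on-policy and uncontrolled choices both have exponent $a^2/2$, whereas applying \emph{half} of the control gives $a^2/8$. In high dimensions no algorithm has a smaller exponent. Half control also leads to two algorithms that attain this exponent, counted in evaluations of the cost. The first learns a near-optimal control from a finite ansatz that contains the optimal one. The second computes the value function at a point with $\exp(a^2/8+o(a^2))$ evaluations, in any dimension, with no ansatz and no Lipschitz bound on the cost as a functional of the noise.
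\end{abstract}

\section{Introduction}

Many problems in stochastic control and rare event simulation lead to a Hamilton-Jacobi-Bellman (HJB) equation with a quadratic nonlinearity. In high dimensions such equations are often treated by simulating a controlled diffusion, scoring a candidate control $u$ on the trajectories, and updating it. N\"usken and Richter \cite{NR} call these methods \emph{iterative diffusion optimisation} (IDO). They propose the score
\begin{equation}\label{eq:loss}
\cL_v(u)=\Var_{\P^v}\Big(\log\frac{\dd\Q}{\dd\P^u}\Big),
\end{equation}
the \emph{log-variance loss}. Here $\P^u$ is the path measure induced by $u$, $\Q$ is the one induced by the optimal control $u^*$, and $v$ is a freely chosen \emph{forward control}. They prove that the gradient estimator has no variance at $u^*$, and that the relative error of the loss estimator stays bounded on products of identical systems.

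They leave open how stable the loss is without product structure and far from $u^*$, whether there are better forward controls than $v=u$, and what other divergences might offer \cite[Section 7]{NR}. We address these questions in the worst case over problems with $|u^*|\le a$. Since $a^2$ adds up over non-interacting copies of a system, it takes the place of their number. The answers rest on one observation: the log-weight in \eqref{eq:loss} is a martingale under the control $(u+u^*)/2$. This control is unknown, but it lies within $a/2$ of $u/2$, however poor $u$ may be.

\subsection{Our contributions and overview}

\begin{enumerate}
\item For every radial rule $v=\Lambda(u)$ and bounded controls with a fixed total variation error, we find the exponent governing the smallest possible loss, the largest relative error, and the batch size needed to notice the error (Theorem \ref{thm:rule}). It is minimised by the \emph{half control} $v=u/2$.
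\item The lower bounds come from explicit one-dimensional \emph{false solutions}. There, for exponentially many trajectories, any loss receives exactly the data it would receive at a true solution (Proposition \ref{prop:false}).
\item An IDO scheme using the log-variance loss and half control learns from a finite bounded ansatz containing $u^*$ with exponent $a^2/8$ (Theorem \ref{thm:learn}). In high dimensions no other loss or sampling scheme improves on this (Proposition \ref{prop:all}).
\item The same exponent is attained for the value function without any ansatz (Theorem \ref{thm:value}). Plain Monte Carlo has exponent $a^2/2$.
\end{enumerate}

Section \ref{sec:setting} fixes the setting and reviews earlier work. Section \ref{sec:rule} treats a given forward rule, and Section \ref{sec:all} treats arbitrary algorithms. Section \ref{sec:end} lists limitations and open questions. The longer proofs are in the appendix.

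\section{Control problems and path measures}\label{sec:setting}

We rescale time to $[0,1]$ and let $\P$ be the law of
\[
\dd X_t=b(X_t,t)\,\dd t+\sigma(X_t,t)\,\dd W_t,\qquad X_0=x_{\rm init}\in\R^d .
\]
As in \cite[Assumption 1]{NR}, the coefficients are $C^1$, $b$ grows at most linearly, and $\sigma$ is bounded and uniformly elliptic with bounded spatial derivatives. None of our estimates depends on the constants in these conditions, or on $d$.

A \emph{control} is a progressively measurable process $u$ on path space for which
\[
\frac{\dd\P^u}{\dd\P}=\exp\Big(\int_0^1u\cdot\dd W-\frac12\int_0^1|u|^2\,\dd t\Big)
\]
defines a probability measure. Under $\P^u$ the drift is $b+\sigma u$, and $W^u=W-\int_0^\cdot u\,\dd t$ is a Brownian motion. A feedback control has the form $u(X_t,t)$. For $C^1$ costs $f\ge0$ and $g$, put
\[
\W(X)=\int_0^1f(X_t,t)\,\dd t+g(X_1),\qquad \mathcal Z=\E_\P[e^{-\W}],\qquad \frac{\dd\Q}{\dd\P}=\frac{e^{-\W}}{\mathcal Z}.
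\]

\begin{assumption}[Problems of size $a$]\label{ass}
The HJB equation
\begin{equation}\label{eq:HJB}
\partial_tV+\tfrac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2V)+b\cdot\nabla V-\tfrac12|\sigma^\top\nabla V|^2+f=0,\qquad V(\cdot,1)=g,
\end{equation}
has a solution $V\in C^{2,1}(\R^d\times[0,1])$, and $u^*=-\sigma^\top\nabla V$ satisfies $|u^*|\le a$.
\end{assumption}

By It\^o's formula,
\begin{equation}\label{eq:phi}
\varphi_t=\exp\Big(-\int_0^tf(X_s,s)\,\dd s-V(X_t,t)\Big)\qquad\text{satisfies}\qquad \dd\varphi_t=\varphi_t\,u^*\cdot\dd W_t .
\end{equation}
Hence $\Q=\P^{u^*}$ and $V(x_{\rm init},0)=-\log\mathcal Z$, as in \cite[Theorem 2.2]{NR}.

We measure the error of $u$ by $\TV(u)=\sup_A|\P^u(A)-\Q(A)|$. This is half the mean absolute relative error of the one-sample importance sampling estimator of $\mathcal Z$. We write $L_u=\log(\dd\Q/\dd\P^u)$. The standard estimator $\widehat\cL^{(N)}_v(u)$ of \eqref{eq:loss} is the unbiased sample variance of $L_u$ over $N\ge2$ independent paths from $\P^v$. It does not require $\mathcal Z$. The standard normal distribution function is denoted by $\Phi$.

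\subsection{Algorithms and previous work}

The deep BSDE method \cite{EHJ} corresponds to $v=0$. Forward controls appear in \cite{HKNR}, and the on-policy choice $v=u$ is used in \cite{NR}. A posteriori error bounds under Lipschitz and coupling conditions are proved in \cite{HL,NHO}. Andersson, Andersson and Oosterlee \cite{AAO1,AAO2} show numerically that a small loss can accompany a wrong solution, and \cite{AAO2} combines several forward drifts as a remedy. Hammar et al.\ \cite{HSAS} discuss mode collapse of the on-policy log-variance loss and organise losses along the geometric interpolation between $\P^u$ and $\Q$. Half control is a member of the families of forward drifts in \cite{NR,AAO2}, and moving a gradient nonlinearity into the forward drift is a classical device \cite{DM}. We know of no earlier determination of the worst-case exponent as a function of the forward rule.

The closest complexity result is due to Vence-Nogueira \cite{VN}. He shows that sampling a Gaussian tilted by an $a$-Lipschitz function takes $\Theta(ae^{a^2/8})$ evaluations, and that this many suffice for the normalising constant. This covers $b=f=0$, $\sigma=I$. The exponent in Proposition \ref{prop:all} and its hidden-mode argument are therefore his. We include a variant because we need a statement about controls and finite ansatz classes. His upper bounds use Gaussian transport and the Lipschitz constant, which Assumption \ref{ass} does not control (Remark \ref{rem:lip}). They are sharper than ours where both apply.

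Among our tools, the midpoint measure is familiar from the theory of Hellinger processes \cite[Chapter IV]{JS}. The scheme in Section \ref{sec:learn} follows the halving algorithm \cite{Lit} and the reduction of interactive learning to online estimation \cite{FKQR}. Section \ref{sec:value} uses Russian roulette \cite{HH}. Like \cite{VN}, it searches over guesses for the normalising constant and recurses on the remaining horizon.

\section{Finite sample properties and the choice of forward control}\label{sec:rule}

\begin{definition}[Forward rules]
A \emph{forward rule} is an odd function $\Lambda\in C^1(\R)$, extended to vectors by $\Lambda(z)=\Lambda(|z|)z/|z|$ and $\Lambda(0)=0$. It prescribes $v=\Lambda(u)$ pointwise. Its \emph{radius} for the bounds $a\le r$ is
\begin{equation}\label{eq:rho}
\rho=\frac a2+\max_{0\le z\le r}\Big|\Lambda(z)-\frac z2\Big|.
\end{equation}
\end{definition}

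This includes $v=0$, $v=u$, damping and smooth clipping.

\begin{theorem}[The exponent of a forward rule]\label{thm:rule}
For $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that the following holds for all $C\le a\le r$ and every forward rule. Consider all problems of size $a$, in all dimensions, together with all $C^1$ feedback controls with $|u|\le r$ and $\TV(u)\ge\varepsilon$. Let $v=\Lambda(u)$, and let $\mathfrak X$ be any of the following:
\begin{enumerate}
\item the supremum of $1/\cL_v(u)$;
\item the least $N$ such that, in every case, $\widehat\cL_v^{(N)}(u)>0$ with probability at least $1/2$;
\item for a given $N\ge2$, the supremum of $N\Var\big(\widehat\cL^{(N)}_v(u)\big)/\cL_v(u)^2$.
\end{enumerate}
Then
\[
\Big|\log\mathfrak X-\frac{\rho^2}2\Big|\le C\Big(\rho\sqrt{\log(r+\rho)}+\log(r+\rho)\Big).
\]
\end{theorem}

\begin{proof}
The theorem follows from Propositions \ref{prop:detect} and \ref{prop:false} below. See Appendix \ref{app:rule}.
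\end{proof}

\begin{remark}
Both $v=0$ and $v=u$ have exponent $(a+r)^2/8$. Half control has exponent $a^2/8$, and it is the only rule on $[0,r]$ that minimises \eqref{eq:rho}. For fixed $a$, its required batch size is polynomial in $r$, while the customary rules need $\exp((1+o(1))r^2/8)$. Even if $a$ is known and $u$ is clipped so that $r=a$, half control needs only about the fourth root of their batch size.
\end{remark}

\begin{example}[Two ways of missing an error]
The trade-off can be seen with nonsmooth costs. Take $d=1$, $b=f=0$, $\sigma=1$, $x_{\rm init}=0$, $u\equiv a$ and $v=\lambda u$. For $g(x)=-a|x|$, a cost of the type tested in \cite{AAO2}, the control misses one of two modes. The log-weight is constant on $\{X_1\ge0\}$, so a path reveals the error with probability $\Phi(-\lambda a)$. For $g(x)=-a\min(x,a)$ the control overshoots. The log-weight is constant on $\{X_1\le a\}$, and the probability is $\Phi(-(1-\lambda)a)$. The smaller of the two is largest at $\lambda=1/2$.
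\end{example}

\subsection{The midpoint measure}

For a control $u$, set $m=(u+u^*)/2$ and $\M=\P^m$. Girsanov's formula gives
\begin{equation}\label{eq:mid}
L_u=\int_0^1(u^*-u)\cdot\dd W^m .
\end{equation}

\begin{lemma}\label{lem:mid}
If $u$ and $m$ are controls and $\E_\M\int_0^1|u-u^*|^2\dd t<\infty$, then $\E_\M L_u=0$ and $\E_\M|L_u|\ge2\TV(u)$.
\end{lemma}

\begin{proof}
Let $L_t$ be the integral \eqref{eq:mid} up to time $t$. It is a square-integrable $\M$-martingale. The densities of $\Q$ and $\P^u$ with respect to $\M$ are $\exp(\pm L_1/2-\langle L\rangle_1/8)$. Thus $\TV(u)=\E_\M U_1$, where $U_t=e^{-\langle L\rangle_t/8}\sinh(|L_t|/2)$.

Tanaka's formula reads $\dd|L|=\operatorname{sgn}(L)\,\dd L+\dd\ell$, with $\ell$ the local time at zero. In It\^o's formula for $U$ the $\dd\langle L\rangle$ terms cancel, so $U_t-\frac12\int_0^te^{-\langle L\rangle_s/8}\dd\ell_s$ is a local martingale. Localisation and Fatou's lemma give $\E_\M U_1\le\frac12\E_\M\ell_1=\frac12\E_\M|L_1|$.
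\end{proof}

For $H\ge\varepsilon>0$, define
\[
p_\varepsilon(\rho,H)=\exp\Big(-\frac12\Big(\rho+\sqrt{2\log(20H^2/\varepsilon^2)}\Big)^2\Big).
\]

\begin{lemma}\label{lem:transfer}
Let $m,v$ be controls with $|v-m|\le\rho$, where $\rho>0$, and let $\M=\P^m$. If $\E_\M Y=0$, $\E_\M|Y|\ge\varepsilon$ and $\E_\M Y^2\le H^2$, then
\[
\P^v(|Y-c|>\varepsilon/4)\ge p_\varepsilon(\rho,H)\qquad\text{for every }c\in\R.
\]
\end{lemma}

\begin{proof}
Let $A$ be the event in question and $\mu=\E_\M|Y-c|$. Then $\mu\ge|c|$ and $\mu+|c|\ge\varepsilon$, so $\mu\ge\varepsilon/2$. By the Paley-Zygmund inequality,
\[
\M(A)\ge\frac{\mu^2}{4(H^2+\mu^2)}\ge\frac{\varepsilon^2}{20H^2}=:e^{-x^2/2},\qquad x>0 .
\]
For $q>1$ we have $\E_{\P^v}(\dd\M/\dd\P^v)^q\le e^{q(q-1)\rho^2/2}$. H\"older's inequality gives $\M(A)\le\P^v(A)^{1-1/q}e^{(q-1)\rho^2/2}$. Take $q=1+x/\rho$.
\end{proof}

\begin{proposition}[Detection of errors]\label{prop:detect}
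Suppose that $|u-u^*|\le H$, $|v-(u+u^*)/2|\le\rho$ and $\TV(u)\ge\varepsilon$. With $p=p_\varepsilon(\rho,H)$,
\[
\cL_v(u)\ge\frac{\varepsilon^2p}{16},\qquad
\operatorname{Prob}\Big(\widehat\cL_v^{(N)}(u)\le\frac{\varepsilon^2}{32(N-1)}\Big)\le(1-p)^{N-1}.
\]
\end{proposition}

\begin{proof}
Apply the two lemmas with $Y=L_u$. The choice $c=\E_{\P^v}L_u$ gives the first bound. For the second, condition on the first sample and take $c$ to be its log-weight. If two log-weights differ by more than $\varepsilon/4$, the sum of squared deviations from the sample mean exceeds $\varepsilon^2/32$.
\end{proof}

\subsection{False solutions}

\begin{proposition}[False solutions]\label{prop:false}
For $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that the following holds for all $2C\le a\le r$ and every forward rule. There exist a smooth one-dimensional problem $(b,f,g)$ of size $a$, with $\sigma=1$ and $b,f$ bounded and time-independent, and a smooth feedback control $u$ with $|u|\le r$, such that:
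\begin{enumerate}
\item $\TV(u)\ge\varepsilon$;
\item $u$ is optimal for a problem $(b,f,\widetilde g)$ with $\widetilde g=g$ on $(-\infty,-1]$;
\item for $v=\Lambda(u)$, we have $\P^v(X_1\ge-1)\le\frac12e^{-(\rho-C)^2/2}$ and $\cL_v(u)\le4r^2e^{-(\rho-C)^2/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:rule}.
\end{proof}

\begin{remark}[Consequences for training]
Until a trajectory ends in $[-1,\infty)$, the costs and all their derivatives along the simulated paths are those of a problem that $u$ solves. Changing the divergence therefore does not help. For the log-variance loss, the estimator is zero on such batches. As it is nonnegative, its gradient with $v$ frozen is also zero, in every differentiable parametrisation. Stochastic gradient descent started at $u$ thus remains exactly at $u$ for $e^{(\rho-C)^2/2}$ trajectories, with probability at least $1/2$.
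\end{remark}

\section{Complexity for arbitrary algorithms}\label{sec:all}

An \emph{algorithm} now knows $b$, $\sigma$, $x_{\rm init}$ and $a$. It chooses paths adaptively, possibly at random, and evaluates $\W$ on them. We count these evaluations. For the lower bound, an evaluation may also reveal $f$, $g$ and all their derivatives along the path. This covers IDO with any loss computed from such data, any optimiser and any forward control.

\begin{proposition}[A common lower bound]\label{prop:all}
Let $a\ge8$ and $d=\lfloor(a^6-a^4)/4\rfloor$. There are problems of size $a$ in $\R^d$, indexed by $\omega\in\{\pm1\}^d$, with $b=f=0$, $\sigma=I$, $x_{\rm init}=0$ and smooth bounded costs $g_\omega$, such that for every algorithm making at most $\exp(a^2/8-a)$ evaluations:
\begin{enumerate}
\item if it returns a control $\widehat u$, then $\E\TV(\widehat u)\ge1-5e^{-a/2}$ for some $\omega$;
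\item if it returns a number, then for $g=0$ or for some $g_\omega$ this number misses $V(0,0)$ by more than $1$ with probability greater than $1/3$.
\end{enumerate}
This remains true if the algorithm knows the family.
\end{proposition}

\begin{proof}
See Appendix \ref{app:all}.
\end{proof}

\subsection{Learning the control}\label{sec:learn}

Let $\Pi$ be a finite set of feedback controls bounded by $r$. For nonempty $A\subset\Pi$, define the control $u_A$ by
\begin{equation}\label{eq:geo}
\frac{\dd\P^{u_A}}{\dd\P}\propto\prod_{u\in A}\Big(\frac{\dd\P^u}{\dd\P}\Big)^{1/|A|}.
\end{equation}
It does not depend on the costs. Starting from $A=\Pi$, repeat the following $n$ times.
\begin{enumerate}
\item Simulate two independent paths with the forward control $v=u_A/2$.
\item Using these paths, remove from $A$ every $u$ with $\widehat\cL_v^{(2)}(u)>\varepsilon^2/32$.
\end{enumerate}
Let $\widehat u$ be the control $u_A$ used in a uniformly chosen round.

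\begin{theorem}[IDO with half control]\label{thm:learn}
Let $1\le a\le r$ and $\varepsilon\in(0,1)$. For every problem of size $a$ with $u^*\in\Pi$,
\[
\operatorname{Prob}\big(\TV(\widehat u)\ge\varepsilon\big)\le\frac{\log|\Pi|}{n}\,
\exp\Big(\frac{a^2}8+Ca\sqrt{\log(2r/\varepsilon)}+C\log(2r/\varepsilon)\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
See Appendix \ref{app:all}.
\end{proof}

The optimal controls in Proposition \ref{prop:all} form an ansatz with $r=a$ and $\log|\Pi|\le a^6$. The exponent $a^2/8$ is therefore optimal. We do not claim that $u_A$ can be computed efficiently.

\subsection{Computing the value function}\label{sec:value}

For $b=f=0$, $\sigma=1$ and $g(x)=ax$, plain Monte Carlo estimation of $\mathcal Z$ needs $\exp(a^2/2+O(a))$ samples \cite{CD}. The next result reaches the exponent of Proposition \ref{prop:all} under Assumption \ref{ass} alone.

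\begin{theorem}[The value function without an ansatz]\label{thm:value}
There is an absolute constant $C$ such that for every $a\ge C$ there is an algorithm with the following property. On every problem of size $a$ it makes at most
\[
\exp\Big(\frac{a^2}8+Ca^{4/3}(\log a)^{1/3}\Big)
\]
evaluations of $\W$. With probability at least $1-e^{-a^2}$, it returns $V(x_{\rm init},0)$ with error at most $\exp(-a^{2/3})$. It uses the dynamics only by simulating uncontrolled continuations of partial paths.
\end{theorem}

\begin{proof}
See Appendix \ref{app:value}.
\end{proof}

The idea is as follows. On a fine grid $(t_k)$, the ratio $R_k=\varphi_{t_{k+1}}/\varphi_{t_k}$ is the likelihood ratio of one optimally controlled step. The factor $(1+R_k)/2$ is a discrete form of half control, and its conditional mean is exactly one. So for every grid point $t$,
\begin{equation}\label{eq:identity}
\mathcal Z=\E_\P\Big[\varphi_t\prod_{t\le t_k<1}\frac{1+R_k}2\Big].
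\end{equation}
For small $t$ this expectation needs only about $e^{a^2/8}$ samples. The integrand involves values $\varphi_{t_k}$ with shorter remaining horizons, which are computed recursively. They are computed backwards along each path, cheapest first, and the path is dropped at random once its partial weight no longer justifies the next expense.

\begin{remark}\label{rem:lip}
Assumption \ref{ass} gives no Lipschitz bound on $\W$. Take $d=1$, $b=0$, $\sigma=1$, $x_{\rm init}=0$ and $V=(a/\kappa)\sin(\kappa x)+c(1-t)$, and define $f$ by \eqref{eq:HJB}, with $c$ so large that $f\ge0$. Then $|u^*|\le a$, while $f'(0)=a\kappa^2/2$ and $g'(0)=a$. The Cameron-Martin Lipschitz constant of $\W$ is thus unbounded as $\kappa\to\infty$.
\end{remark}

\section{Conclusion and outlook}\label{sec:end}

For problems with $|u^*|\le a$, the robustness of the log-variance loss under tensorisation gives way to an exponential worst case. With candidate controls of the same size, the customary forward controls have exponent $a^2/2$. Halving the control lowers it to $a^2/8$, and in high dimensions no further change of divergence or algorithm can lower it again.

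These are worst-case statements in continuous time. The false solutions use steep drifts, the constants in Theorem \ref{thm:value} are large, and we report no numerical experiments. With half control, the gradient of the loss need not be a multiple of the relative entropy gradient, as it is for $v=u$ \cite[Proposition 4.3]{NR}. Whether a gradient method can attain the bound of Theorem \ref{thm:learn} remains open, as do the sharp subexponential factors.

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:rule}}\label{app:rule}

\begin{proof}[Proof of Proposition \ref{prop:false}]
\emph{Parameters.} Choose $k_0=k_0(\varepsilon)\ge2$ with $\Phi(k_0/2-1)(1-e^{-k_0/2})>\varepsilon$, and let $C=k_0+3$. As $\Lambda$ is odd, there is $z\in[-r,r]$ with $\Lambda(z)-z/2=a/2-\rho$. Choose $\alpha\in\{a-1,\,a-1-2k_0\}$ so that $k=z-\alpha$ satisfies $|k|\ge k_0$. Then $0<\alpha\le a-1$, $|k|\le2r$, and
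\[
\rho':=\frac{z+\alpha}2-\Lambda(z)\quad\text{satisfies}\quad\rho'-2\ge\rho-C\ge0 .
\]
We fix these numbers and take $\kappa\ge|k|$ sufficiently large. Define
\[
G(x)=\kappa^{-1}\log(1+e^{\kappa x}),\qquad s=G'\in(0,1),\qquad\beta=-\tfrac\kappa2(1-s),
\]
so that $\frac12G''+\beta G'=0$. Set
\[
x_{\rm init}=1,\qquad b=\beta-\alpha-\tfrac k2s,\qquad f=c+\alpha b+\tfrac12\alpha^2,\qquad u=\alpha+ks,
\]
with a constant $c$ making $f\ge0$. The values of $u$ lie between $\alpha$ and $z$, so $|u|\le r$.

\emph{The two problems.} Substitution shows that both $V_0=-\alpha x+c(1-t)$ and $V_0-kG$ solve the differential equation in \eqref{eq:HJB}. Hence the constant control $\alpha$ is optimal for the terminal cost $-\alpha x$, and $u$ is optimal for $\widetilde g=-\alpha x-kG$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[-\frac12,\infty)$. Let
\[
g=\widetilde g+k\chi G=-\alpha x-k(1-\chi)G .
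\]
This gives the second claim, and
\begin{equation}\label{eq:atom}
L_u=-k(\chi G)(X_1)+\text{const}.
\end{equation}

\emph{The problem has size $a$.} Put $\psi=e^{k(1-\chi)G}-1$. Then $\|\psi\|_\infty+\|\psi'\|_\infty=O(e^{-\kappa/2})$ as $\kappa\to\infty$. The solution for the cost $g$ is $V(x,t)=V_0(x,t)-\log(1+y(x,1-t))$, where
\[
\partial_ty=\tfrac12y''+(b+\alpha)y',\qquad y(\cdot,0)=\psi .
\]
The data are smooth with bounded derivatives, and so is $y$. Moreover $|y|\le\|\psi\|_\infty$ and $|b+\alpha|\le\kappa$. Write the equation as $\partial_ty=(\frac12y''-\mu y)+((b+\alpha)y'+\mu y)$ with $\mu>0$. The derivative of the heat semigroup has norm $\sqrt{2/(\pi t)}$ on $L^\infty$, so Duhamel's formula gives
\[
\|y'\|_\infty\le\|\psi'\|_\infty+\sqrt{2/\mu}\,\big(\kappa\|y'\|_\infty+\mu\|\psi\|_\infty\big).
\]
With $\mu=8\kappa^2$ we get $\|y'\|_\infty\le2\|\psi'\|_\infty+8\kappa\|\psi\|_\infty\to0$. Thus $u^*\to\alpha$ uniformly. In particular $|u^*|\le a$ for large $\kappa$, and $\TV(\alpha)\to0$.

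\emph{The error of $u$.} The measures $\P^u$ and $\P^\alpha$ have drifts $\beta\pm ks/2$, and $\dd\P^u/\dd\P^\alpha=\exp(k(G(X_1)-G(1)))$. Denote by $\nu_-$ the one with drift $\beta-|k|s/2$, and the other by $\nu_+$. This drift is at most $-|k|/2$, so $\nu_-(X_1\le0)\ge\Phi(k_0/2-1)$. On $\{X_1\le0\}$ we have $G(X_1)-G(1)\le-\frac12$, and hence $\dd\nu_+/\dd\nu_-\le e^{-k_0/2}$. The total variation distance between $\P^u$ and $\P^\alpha$ is therefore at least $\Phi(k_0/2-1)(1-e^{-k_0/2})>\varepsilon$. The first claim follows for large $\kappa$.

\emph{The forward process.} Its drift is $\beta+\theta(s)$, where $\theta(s)=\Lambda(\alpha+ks)-\alpha-ks/2$. The function $\theta$ is Lipschitz on $[0,1]$, does not depend on $\kappa$, and has $\theta(1)=-\rho'$. Once $\kappa/2$ exceeds its Lipschitz constant, the drift is at most $-\rho'$ everywhere. Then $X_1\le1-\rho'+W^v_1$, and
\[
\P^v(X_1\ge-1)\le\Phi(2-\rho')\le\tfrac12e^{-(\rho'-2)^2/2}.
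\]
For large $\kappa$ we also have $0\le(\chi G)(x)\le(x+1)_+$. By \eqref{eq:atom},
\[
\cL_v(u)\le k^2\,\E_{\P^v}(W_1^v+2-\rho')_+^2\le k^2e^{-(\rho'-2)^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rule}]
We have $|u-u^*|\le2r$ and $|\Lambda(u)-(u+u^*)/2|\le\rho$. Proposition \ref{prop:detect} therefore gives the upper bounds in cases 1 and 2. In the example of Proposition \ref{prop:false}, put $q=\P^v(X_1\ge-1)$. By \eqref{eq:atom}, the estimator is nonzero with probability at most $Nq$. This and the bound on $\cL_v(u)$ give the lower bounds in cases 1 and 2.

For case 3, let $D=L_u-\E_{\P^v}L_u$ and $\mathcal K=\E D^4/(\E D^2)^2$, with expectations under $\P^v$. The formula for the variance of a sample variance gives
\begin{equation}\label{eq:kurt}
N\Var\big(\widehat\cL^{(N)}_v(u)\big)/\cL_v(u)^2=\mathcal K-\frac{N-3}{N-1}\in[\mathcal K-1,\mathcal K+1].
\end{equation}
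In the example, $\widehat\cL_v^{(2)}(u)$ is nonzero with probability at most $2q$. By the Cauchy-Schwarz inequality its squared relative error is at least $1/(2q)-1$. So $\mathcal K\ge1/q-3$, which gives the lower bound.

In general, \eqref{eq:mid} writes $L_u$ as a $\P^v$-martingale with quadratic variation at most $4r^2$, plus a term bounded by $2r\rho$. Thus $\|D\|_{2n+2}\le Cr(\sqrt n+\rho)$ for $n\ge1$. H\"older's inequality gives $\E D^4\le(\E D^2)^{1-1/n}\|D\|_{2n+2}^{2+2/n}$. Let $e^{-y}$ be the lower bound on $\E D^2$ from Proposition \ref{prop:detect}, and take $n=\lceil y\rceil$. Then $\mathcal K\le e^{y+1}(Cr(\sqrt y+\rho))^4$. With \eqref{eq:kurt}, this is the upper bound.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:all} and Theorem \ref{thm:learn}}\label{app:all}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Let $\delta=1/a$ and $c=1+\delta^2(1-e^{-2\delta^2})/2$. The function
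\[
R_\omega(x)=c^{-d}\prod_{i=1}^d\big(1+\delta\omega_i\sin(\delta x_i)\big)^2
\]
is a probability density with respect to the standard Gaussian measure. It satisfies $|\nabla\log R_\omega|^2\le4d\delta^4/(1-\delta^2)\le a^2$. Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $0\le\chi'\le1$ and $\chi(y)\ge y-1$. Put $g_\omega=-\chi(a+\log R_\omega)$. The gradient of $V=-\log\E e^{-g_\omega(x+W_{1-t})}$ is a weighted average of $\nabla g_\omega$, so the problem has size $a$.

The cost vanishes outside the closed set $S_\omega=\{R_\omega\ge e^{-a}\}$. Also $\mathcal Z\ge e^{a-1}$. Hence
\begin{equation}\label{eq:hidden}
V(0,0)\le1-a,\qquad\Q(X_1\notin S_\omega)\le e^{1-a}.
\end{equation}
Let $\omega$ be uniform. For every $x$ we have $\E_\omega\sqrt{R_\omega(x)}=c^{-d/2}$. Since $\log c\ge\delta^4(1-2\delta^2)$, we have $\frac d2\log c\ge a^2/8-1/2$. Markov's inequality gives
\[
\operatorname{Prob}_\omega(x\in S_\omega)\le p:=\exp(-a^2/8+a/2+1/2)\qquad\text{for every }x\in\R^d .
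\]
Run an algorithm with budget $n$ on $g=0$ and on $g_\omega$, using the same randomness. The first run is independent of $\omega$, and the two runs agree unless one of its paths ends in $S_\omega$. This has probability at most $np\le e^{(1-a)/2}<1/4$. By \eqref{eq:hidden} no number is within $1$ of both values, which proves the second claim.

The control returned by the first run puts mass at most $p$ on $\{X_1\in S_\omega\}$, on average over $\omega$. Hence the average of $\E\TV(\widehat u)$ is at least $1-e^{1-a}-(n+1)p\ge1-5e^{-a/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
\emph{The control $u_A$.} Let $\bar u$ be the pointwise mean of the members of $A$. The right-hand side of \eqref{eq:geo} is $e^{-F}\dd\P^{\bar u}/\dd\P$, where
\[
F=\frac12\int_0^1\Big(\frac1{|A|}\sum_{u\in A}|u|^2-|\bar u|^2\Big)\dd t\in[0,r^2/2].
\]
Let $e^{Y_t}=\E_{\P^{\bar u}}[e^{-F}\mid\mathcal F_t]/\E_{\P^{\bar u}}[e^{-F}]$, so that $|Y_t|\le r^2/2$. Martingale representation gives $\dd Y=\xi\cdot\dd W^{\bar u}-\frac12|\xi|^2\dd t$ for some $\xi$, and $u_A=\bar u+\xi$.

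Since $Y$ is bounded, $\E_{\P^{\bar u}}[\int_\tau^1|\xi|^2\dd t\mid\mathcal F_\tau]\le2r^2$ for all stopping times $\tau\le1$. That is, $\int\xi\cdot\dd W^{\bar u}$ is a BMO martingale. Stochastic exponentials of continuous BMO martingales are uniformly integrable \cite[Theorem 2.3]{Kaz}. Thus $v=u_A/2$ and $m=(u_A+u^*)/2$ are controls, and $|v-m|\le a/2$.

\emph{Moments under $\M=\P^m$.} We have $\dd Y=\xi\cdot(\dd W^m+\frac12(u^*-\bar u)\dd t)$. Apply It\^o's formula to $Y^2$ up to a localising time $\tau$. The quantity $I=\E_\M\int_0^\tau|\xi|^2\dd t$ then satisfies $I\le r^4/4+r^3\sqrt I$. So $\sqrt I\le2r^3$, and by monotone convergence this holds for $\tau=1$. For $u\in A$,
\[
L_u=\int_0^1(u^*-u)\cdot\Big(\dd W^m+\tfrac12(\bar u+\xi-u)\,\dd t\Big),
\]
and therefore $\|L_u\|_{L^2(\M)}\le2r(1+r+r^3)\le H:=6r^4$.

\emph{Progress.} Call a round bad if $\TV(u_A)\ge\varepsilon$. Up to a constant, $L_{u_A}$ is the mean of the $L_u$ over $A$. In a bad round, Lemma \ref{lem:mid} thus shows that the numbers $\E_\M|L_u-\E_\M L_u|$ have mean at least $2\varepsilon$. Each is at most $H$, so a fraction at least $\varepsilon/H$ of them is at least $\varepsilon$.

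For such a $u$, condition on the first path and apply Lemma \ref{lem:transfer} to $L_u-\E_\M L_u$. With probability at least $p_\varepsilon(a/2,H)$, the two log-weights differ by more than $\varepsilon/4$, and $u$ is removed. In a bad round, $\log|A|$ therefore decreases in conditional expectation by at least $q=(\varepsilon/H)\,p_\varepsilon(a/2,H)$.

The control $u^*$ is never removed, so the total decrease is at most $\log|\Pi|$. The expected number of bad rounds is thus at most $q^{-1}\log|\Pi|$. Dividing by $n$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}\label{app:value}

Throughout, $a$ is sufficiently large, $C$ denotes absolute constants, and $o(1)$ refers to $a\to\infty$, uniformly over problems. Set
\[
J=\Big\lfloor\Big(\frac{a^2}{2^{14}\log a}\Big)^{1/3}\Big\rfloor,\qquad K=J\lceil a^6\rceil,\qquad\Delta=\frac{a^2}J,\qquad\zeta=\frac{a^2}{1024J^2},
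\]
and, for $0\le j\le J$,
\[
M_j=e^{\Delta+j\Delta/8},\qquad\varepsilon_j=(3K)^je^{-\zeta}.
\]
Since $3K\le a^8$, we have $\varepsilon_j\le e^{-\zeta/2}\le\exp(-a^{2/3})$. Both $e^\zeta$ and $e^{\Delta/32}$ grow faster than any power of $a$.

We use the grid $t_k=k/K$ and the block endpoints $T_j=1-j/J$. A \emph{node} $x$ is a path up to a grid time $t$. Its \emph{value} $\varphi(x)$ is $\varphi_t$ from \eqref{eq:phi}. Its \emph{level} is $0$ if $t=1$, and $j$ if $T_j\le t<T_{j-1}$. We prove the following by induction on $j$.

\begin{quote}
$(*)$ For a node $x$ of level $j$, one can compute $\widehat\varphi>0$ with at most $M_j$ evaluations, such that $|\log(\widehat\varphi/\varphi(x))|\le\varepsilon_j$ with probability at least $1-e^{-a^2}$.
\end{quote}

For $j=J$ and $t=0$ this is the theorem. For $j=0$, one evaluation gives the exact value. Now fix a node $x$ of level $j\ge1$. Write $\varphi=\varphi(x)$ and $n=\max(j-2,0)$. Let $\P_x$ and $\Q_x$ be the laws of the uncontrolled and the optimally controlled continuation of $x$. For $0\le i\le n$, put
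\[
\cE_i=\varphi_{T_i}\prod_{T_i\le t_k<1}\frac{1+R_k}2,\qquad R_k=\frac{\varphi_{t_{k+1}}}{\varphi_{t_k}} .
\]
As in \eqref{eq:identity}, $\E_{\P_x}\cE_i=\varphi$. So $\mu_i=(\cE_i/\varphi)\P_x$ is a probability measure.

\begin{lemma}\label{lem:good}
The following event $\mathcal G$ has $\mu_n(\mathcal G)\ge1-e^{-\zeta}$:
\[
\frac{\cE_n}\varphi\le e^{\Delta+n\Delta/8+\Delta/16}\qquad\text{and}\qquad
\frac{\cE_n}{\cE_i}\le e^{(n-i)\Delta/8+\Delta/16}\quad\text{for all }0\le i<n .
\]
\end{lemma}

\begin{proof}
Let $\delta=a^2/K$, so that $K\delta^{3/2}\le1$. Let $R$ be the stochastic exponential of a continuous martingale with quadratic variation at most $\delta$. Then $\E R=1$, $\E(R-1)^2\le e^\delta-1$ and $\E|R-1|^3\le C\delta^{3/2}$. For $p\in[0,1]$, the third derivative of $z\mapsto(1+z)^{1+p}$ is uniformly bounded on $[-\frac12,\infty)$. Taylor's formula at $z=0$, evaluated at $(R-1)/2$, gives
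\begin{equation}\label{eq:step}
\E\Big(\frac{1+R}2\Big)^{1+p}\le\exp\Big(\frac{p(1+p)\delta}8+C\delta^{3/2}\Big).
\end{equation}
Conditionally on the past, this applies to $R_k$ under $\P_x$ and to $1/R_k$ under $\Q_x$.

The node $x$ ends at most $2/J$ before $T_n$, so $\E_{\P_x}(\varphi_{T_n}/\varphi)^{1+p}\le e^{p(1+p)\Delta}$. Each block has $\Delta/\delta$ steps. Successive conditioning and \eqref{eq:step} give
\[
\E_{\mu_n}(\cE_n/\varphi)^p=\E_{\P_x}(\cE_n/\varphi)^{1+p}\le Ce^{p(1+p)(\Delta+n\Delta/8)}.
\]
Next, $\cE_n/\cE_i=\prod_{T_n\le t_k<T_i}(1+1/R_k)/2$. This depends only on the path up to $T_i$, where $\mu_i$ agrees with $\Q_x$. Therefore
\[
\E_{\mu_n}(\cE_n/\cE_i)^p=\E_{\Q_x}(\cE_n/\cE_i)^{1+p}\le Ce^{p(1+p)(n-i)\Delta/8}.
\]
Each bound has the form $\E\Theta^p\le Ce^{p(1+p)\gamma}$ with $\gamma\le a^2/2$. For $p=1/(16J)$, Markov's inequality gives
\[
\mu_n\big(\Theta>e^{\gamma+\Delta/16}\big)\le Ce^{p^2a^2/2-p\Delta/16}=Ce^{-2\zeta}.
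\]
A union bound over at most $J$ events finishes the proof.
\end{proof}

\paragraph{A trial.} Let $B=4M_{j-1}e^{\Delta/16}=4M_je^{-\Delta/16}$. A \emph{trial with guess $y>0$} proceeds as follows.
\begin{enumerate}
\item Draw a path from $\P_x$ and an independent uniform $U\in[0,1]$. Evaluate $\widehat\cE_0=e^{-\W}$.
\item For $i=1,\dots,n$: if $U>\widehat\cE_{i-1}/(yM_i)$, stop and return $\Xi=0$. Otherwise apply $(*)$ independently to all nodes of level $i$ on the path. Form $\widehat\cE_i$ by inserting the estimates obtained so far into the definition of $\cE_i$.
\item If the trial has not stopped, return
\[
\Xi=\min\Big\{\frac{\widehat\cE_n}{y\pi},B\Big\},\qquad\text{where}\quad
\pi=\min\Big\{1,\min_{1\le i\le n}\frac{\widehat\cE_{i-1}}{yM_i}\Big\}.
\]
\end{enumerate}

For the analysis, generate in advance the estimates for all nodes of levels $1,\dots,n$ on the path, independently of $U$. Replace any estimate that violates the accuracy in $(*)$ by the exact value. We call the result an \emph{ideal} trial. In an ideal trial,
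\[
|\log(\widehat\cE_i/\cE_i)|\le\eta:=(2K+1)\varepsilon_{j-1}\le\varepsilon_j=o(1).
\]

Suppose that $y\ge\varphi$. Stage $i$ is carried out with probability at most $\E\widehat\cE_{i-1}/(yM_i)\le2/M_i$, and it costs at most $KM_i$ evaluations. An ideal trial therefore has expected cost at most $3KJ$.

Given the path and the estimates, the trial reaches its last step with probability $\pi$. Thus $\E\Xi=\E\min\{\widehat\cE_n/y,\pi B\}$. On $\mathcal G$,
\[
\frac{\widehat\cE_n}{y\pi}=\max\Big\{\frac{\widehat\cE_n}y,\ \max_{1\le i\le n}M_i\frac{\widehat\cE_n}{\widehat\cE_{i-1}}\Big\}\le B .
\]
Indeed, the first term is at most $2M_ne^{\Delta/16}$. The others occur only if $n=j-2\ge1$, and they are at most $4M_{n+1}e^{\Delta/16}=B$. By Lemma \ref{lem:good},
\begin{equation}\label{eq:mean}
e^{-\eta}(1-e^{-\zeta})\frac\varphi y\le\E\Xi\le e^\eta\frac\varphi y,\qquad\Var\Xi\le B\,\E\Xi\le2B .
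\end{equation}
Let $\overline\Xi$ be the mean of $N=\lceil Be^{3\zeta}\rceil$ independent trials, and note that $N\le5M_je^{-\Delta/32}$. For ideal trials with $y\ge\varphi$, Chebyshev's inequality gives
\begin{equation}\label{eq:conc}
|\overline\Xi-\E\Xi|\le e^{-\zeta}
\end{equation}
with probability at least $1-2e^{-\zeta}$.

\paragraph{A run.} Draw one path from $\P_x$ and start with the guess $y=e^{a^2-\W}$. Compute $\overline\Xi$. If $\overline\Xi\ge1/4$, return $y\overline\Xi$. Otherwise halve $y$ and repeat with fresh trials. Let $D$ be the smallest odd integer above $8a^2$. The run is aborted, returning $1$, before it would exceed $M_j/D$ evaluations.

By \eqref{eq:phi} and the exponential martingale inequality, the first guess lies in $[\varphi,e^{2a^2}\varphi]$ with probability $1-o(1)$. Condition on such a first guess. At most $3a^2+1$ of its successive halvings, itself included, are at least $\varphi$. Generate the trials for these guesses in advance. With probability $1-o(1)$, the following three statements hold.
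\begin{itemize}
\item All these trials coincide with their ideal versions. They involve at most $(3a^2+1)NK\le M_J\le e^{a^2/4}$ estimates, each of which fails with probability at most $e^{-a^2}$.
\item The bound \eqref{eq:conc} holds for all these guesses.
\item The total cost is at most $M_j/D$. This follows from Markov's inequality, since the ideal cost has mean at most $1+3KJ(3a^2+1)N=o(M_j/D)$.
\end{itemize}

Assume that they hold. If $y\ge\varphi$ and $\overline\Xi<1/4$, then \eqref{eq:mean} and \eqref{eq:conc} give $\varphi/y<1/2$, so the next guess is again at least $\varphi$. The run therefore stops at a guess $y\ge\varphi$, without being aborted. At that guess $\overline\Xi\ge1/4$, which forces $\varphi/y\ge1/5$. Using \eqref{eq:mean} and \eqref{eq:conc} once more,
\[
|\log(y\overline\Xi/\varphi)|\le\eta+10e^{-\zeta}\le\varepsilon_j .
\]

A run thus succeeds with probability at least $3/4$. The median of $D$ independent runs uses at most $M_j$ evaluations. By Hoeffding's inequality it fails with probability at most $e^{-D/8}\le e^{-a^2}$. This proves $(*)$. Finally, $\log M_J=a^2/8+a^2/J$, which is the stated bound. \qed

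\begin{thebibliography}{99}

\bibitem{AAO1} K.~Andersson, A.~Andersson and C.~W. Oosterlee. Convergence of a robust deep FBSDE method for stochastic control. arXiv:2201.06854, 2022.

\bibitem{AAO2} K.~Andersson, A.~Andersson and C.~W. Oosterlee. The deep multi-FBSDE method: a robust deep learning method for coupled FBSDEs. arXiv:2503.13193, 2025.

\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.

\bibitem{DM} F.~Delarue and S.~Menozzi. A forward-backward stochastic algorithm for quasi-linear PDEs. \emph{Ann. Appl. Probab.} 16, 2006.

\bibitem{EHJ} W.~E, J.~Han and A.~Jentzen. Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations. \emph{Commun. Math. Stat.} 5, 2017.

\bibitem{FKQR} D.~J. Foster, S.~M. Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

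\bibitem{HSAS} K.~Hammar, M.~Schauer, A.~Andersson and B.~Svedung Wettervik. Low-variance importance sampling for discretely observed stochastic differential equations. arXiv:2612.04057, 2026.

\bibitem{HH} J.~M. Hammersley and D.~C. Handscomb. \emph{Monte Carlo Methods}. Methuen, 1964.

\bibitem{HL} J.~Han and J.~Long. Convergence of the deep BSDE method for coupled FBSDEs. \emph{Probab. Uncertain. Quant. Risk} 5, 2020.

\bibitem{HKNR} C.~Hartmann, O.~Kebiri, L.~Neureither and L.~Richter. Variational approach to rare event simulation using least-squares regression. \emph{Chaos} 29, 2019.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

\bibitem{Kaz} N.~Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Lecture Notes in Mathematics 1579, Springer, 1994.

\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Mach. Learn.} 2, 1988.

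\bibitem{NHO} B.~Negyesi, Z.~Huang and C.~W. Oosterlee. Generalized convergence of the deep BSDE method: a step towards fully-coupled FBSDEs and applications in stochastic control. arXiv:2403.18552, 2024.

\bibitem{NR} N.~N\"usken and L.~Richter. Solving high-dimensional Hamilton-Jacobi-Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space. \emph{Partial Differ. Equ. Appl.} 2, 2021. arXiv:2005.05409.

\bibitem{VN} R.~Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

\end{thebibliography}
\end{document}
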